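# Polynomial-Time Learning of Overcomplete Products of Unknown Experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A product of experts is a probability density on $\mathbb R^d$ whose negative logarithm is a quadratic polynomial plus a sum of ridge functions $\sum_{j=1}^m g_j(\langle a_j,x\rangle)$. We consider the problem of learning such a density from independent samples, in particular in the overcomplete case $m>d$. We give an algorithm which uses $(d/\varepsilon)^C$ samples and operations and returns the number $m$, all weight vectors $a_j$ up to error $\varepsilon$, and the density up to error $\varepsilon$ in total variation. The experts $g_j$ are unknown smooth non-quadratic functions. The weights may be any separated family with a bounded frame operator, so that $m$ can be any constant multiple of $d$. The density is required to satisfy a Poincaré inequality. The exponent $C$ depends on the constants in these assumptions, and statistical query algorithms cannot avoid such a dependence. The method estimates a high order derivative of the log-density at many points, finds the rank-one tensors in the span of these derivatives, and uses them to build a more accurate estimator of the same derivative.

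**AMS subject classification (MSC 2020):** 68Q32, 62G07, 62H25, 15A69

## 1 Introduction and main results

### 1.1 Introduction

A classical way to model a high-dimensional distribution is to multiply factors, each of which looks at one projection of the data. This leads to the densities

$$
p(x)=e^{-U(x)},\qquad U(x)=q(x)+\sum_{j=1}^m g_j(\langle a_j,x\rangle),\qquad x\in\mathbb R^d, \tag{1.1}
$$

where $q$ is a polynomial of degree at most two. They appear in statistics as projection pursuit densities [9]. In machine learning they are known as products of experts [13], as energy-based overcomplete models [23], as fields of experts [20], and as energy-based models with one hidden layer [7].

These models are fitted by greedy search, contrastive divergence or score matching [14]. In each case the objective is non-convex in the weights $a_j$. To our knowledge it has remained open whether overcomplete products of experts can be learned in polynomial time, even for random weights, a known expert such as $\log\cosh$, and a strongly log-concave density. In this paper we answer the question affirmatively for a class which contains this case, and which allows unknown experts and strongly correlated weights.

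We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm of a tensor, and $\|\cdot\|_2$ for the norm of $L^2(p)$. Expectations are over $x\sim p$ unless stated otherwise. For a tensor $T$ of order $k$, we denote by $T[v]$ the contraction of its first index with $v$, and we put

$$\|T\|=\max_{|v|=1}\|T[v]\|_F .$$

This is the spectral norm of a $d\times d^{k-1}$ matrix. It is at most $\|T\|_F$, and it dominates $|\langle T,v_1\otimes\dots\otimes v_k\rangle|$ for unit vectors $v_i$.

### 1.2 Products of experts and sums of ridge functions

If $m=d$ and $q$ is constant, the variables $\langle a_j,x\rangle$ are independent, and (1.1) is the model of independent component analysis. Polynomial-time algorithms for it go back to [10]. They extend to overcomplete mixtures $x=\sum_j s_ja_j$ of independent variables, whose cumulants are combinations of the tensors $a_j^{\otimes k}$ [4, 12]. For $m>d$, however, (1.1) is a different model. Its experts interact, and its cumulants do not have this form in general.

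Non-Gaussian component analysis [11, 21, 22] finds the span of the $a_j$, which says nothing once they span $\mathbb R^d$. The algorithms of [2] for restricted Boltzmann machines concern binary variables and weights which are sparse in a known basis.

For general energies with one hidden layer, the closest work is that of Domingo-Enrich, Bietti, Vanden-Eijnden and Bruna [7]. They prove statistical bounds, without a polynomial-time algorithm. Koehler, Heckett and Risteski [16] relate the statistical efficiency of score matching to the Poincaré constant. Pabbaraju et al. [19] show that score matching is computationally efficient for polynomial energies of fixed degree. One may approximate the experts by polynomials, but the degree must then grow with the accuracy, and the resulting running time is not polynomial.

More is known when the *values* of a sum of ridge functions are available. Fornasier, Vybíral and Daubechies [8] recover $m\le d$ weights as the rank-one elements of the span of Hessians at many points, assuming that these Hessians have a well-conditioned second moment. We use this principle, with higher derivatives. Rank-one elements of such tensor spaces are studied in [15]. Liu [17] treats separated overcomplete weights, given queries of uniform inverse polynomial accuracy. Samples from $p$ do not directly provide such access to $U$.

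### 1.3 Outline of the approach

For $k\ge3$ we have

$$
\nabla^kU(x)=\sum_{j=1}^m g_j^{(k)}(\langle a_j,x\rangle)\,a_j^{\otimes k}\ \in\ \mathcal A:=\operatorname{span}\{a_1^{\otimes k},\dots,a_m^{\otimes k}\}. \tag{1.2}
$$

We fix a large constant $k$ and proceed as follows.

1. **(Span of the derivatives)** Every rank-one tensor close to $\mathcal A$ is close to a multiple of some $a_j^{\otimes k}$. Conversely, every $a_j^{\otimes k}$ is an average of the tensors (1.2) against a weight function of bounded $L^2$ norm. The constants in both statements are independent of $d$.

2. **(Estimation of derivatives)** Regularized score matching over polynomials of constant degree estimates (1.2) up to a small constant error in operator norm.

3. **(Coarse identification)** By step 1, this constant accuracy is enough to locate every weight up to a small constant error. We use the random contraction technique of Ma, Shi and Steurer [18].

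4. **(Refinement)** Weights with error $\delta$ define a new linear space of functions, of dimension polynomial in $d/\delta$. Score matching over this space estimates (1.2) with error $O(\delta^2)$, and this gives weights with error $O(\delta^2)$.

5. **(Density)** Once the weights are accurate, fitting the experts is a least squares problem.

### 1.4 Main result of the paper

Fix $L\ge2$ and positive numbers $L_2,L_3,\dots$. We make the following assumptions on (1.1).

* **(A1)** The $a_j$ are unit vectors, $|\langle a_i,a_j\rangle|\le1-1/L$ for $i\ne j$, and $\|\sum_j a_j\otimes a_j\|\le L$.
* **(A2)** We have $\|\nabla^2q\|\le L$. Each $g_j$ is smooth, with $\sup_t|g_j^{(r)}(t)|\le L_r$ for $r\ge2$ and $\max_{|t|\le L}|g_j'''(t)|\ge1/L$.
* **(A3)** We have $|\mathbb Ex|\le L$, and $\operatorname{Var}F\le L\,\mathbb E|\nabla F|^2$ for all locally Lipschitz $F$.

Throughout, $C$ and $c$ denote positive constants which depend only on $L$ and on finitely many of the $L_r$. The algorithm knows these bounds, but not $m$, $q$, the $a_j$ or the $g_j$.

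**Theorem 1.1.** *Let $d\ge2$ and $0<\varepsilon<1/2$, and let $p$ satisfy (A1)–(A3). There is an algorithm which uses at most $(d/\varepsilon)^C$ independent samples from $p$ and as many operations, and which with probability at least $1-\varepsilon$ returns the following.*

*(i) The number $m$ and unit vectors $u_1,\dots,u_m$ such that, up to order and signs,*
$$\max_j|u_j-a_j|\le\varepsilon .$$

*(ii) An energy $\hat U(x)=\hat q(x)+\sum_j\hat g_j(\langle u_j,x\rangle)$ and a bounded set $\Omega$, both of which can be evaluated in time $(d/\varepsilon)^C$, such that $\|\nabla\hat U-\nabla U\|_2\le\varepsilon$ and the density proportional to $e^{-\hat U}\mathbf 1_\Omega$ is within $\varepsilon$ of $p$ in total variation.*

**Remark 1.** Assumption (A1) implies $m\le Ld$, and it requires neither genericity nor small coherence. It holds with high probability for $O(d)$ random unit vectors. It also holds for all translates of a fixed bank of finitely supported filters, as in [20], provided that no two translates are parallel.

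Assumption (A2) covers nonzero multiples of $\log\cosh t$, $\log(1+e^t)$, $\sqrt{1+t^2}$ and $\log(1+t^2)$. Some non-quadraticity is necessary, since a quadratic expert can be absorbed into $q$.

The Poincaré inequality holds if $\nabla^2U\succeq I/L$. It therefore holds for convex experts of any constant strength combined with a Gaussian factor. It is also stable under products and bounded perturbations [1], so log-concavity is not required.

**Remark 2.** We count operations on real numbers. Apart from linear algebra, the algorithm solves semidefinite programs of polynomial size. We treat these computations as exact, since a small inverse polynomial error only changes the constants.

The exponent $C$ is very large, and we do not propose the algorithm for practical use. Section 6 shows that statistical query algorithms cannot achieve an absolute exponent. We leave open the cases of non-smooth experts, of $m/d\to\infty$, and of densities without a Poincaré inequality.

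## 2 The span of the higher derivatives

We move affine terms into $q$, so that $g_j(0)=g_j'(0)=0$. We fix an even integer $k\ge4$, depending only on $L$, such that

$$
\kappa:=L\Bigl(1-\frac1{2L}\Bigr)^{k-3}\le\frac1{4k},\qquad L\Bigl(1-\frac1{8L^2}\Bigr)^{k-2}\le\frac12. \tag{2.1}
$$

By (A1) and (A2), $\|\nabla^2U\|\le\beta:=L+LL_2$ everywhere. By (A3) and Theorem 7.1,

$$
\mathbb P(|\langle v,x\rangle|>t)\le Ce^{-ct}\qquad\text{for }|v|=1. \tag{2.2}
$$

In particular all moments are finite, and $\mathbb E[F\,\partial_vU]=\mathbb E\,\partial_vF$ whenever $F$ and $\nabla F$ have polynomial growth.

If $\|\sum_jb_j\otimes b_j\|\le L$, then the matrix with columns $b_j$ has norm at most $\sqrt L$. Hence, for any tensors $Y_j$ of equal order,

$$
\Bigl\|\sum_jb_j\otimes Y_j\Bigr\|_F^2\le L\sum_j\|Y_j\|_F^2. \tag{2.3}
$$

With $b_j=a_j$ this gives

$$
\|\nabla^rU(x)\|\le LL_r\qquad\text{for all } x \text{ and all } r\ge3. \tag{2.4}
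$$

### 2.1 Absence of spurious rank-one tensors

The span of the matrices $a_j\otimes a_j$ may contain many other rank-one matrices, for instance when three weights lie in a plane. At order $k$ this does not happen.

**Theorem 2.1.** *Let $u$ be a unit vector, and suppose that $\|u^{\otimes k}-D\|\le\tau\le1/4$ for some $D\in\mathcal A$. Then $u$ is within $2\tau$ of one of the vectors $\pm a_j$.*

*Proof.* Write $D=\sum_lc_la_l^{\otimes k}$. If a unit vector $w$ satisfies $|w-a_i|\le1/(2L)$, then (A1) gives

$$
\max_{l\neq i}|\langle a_l,w\rangle|\le1-\frac1{2L},\qquad\sum_{l\ne i}|\langle a_l,w\rangle|^{k-1}\le\kappa\le\frac1{16}. \tag{2.5}
$$

Test $u^{\otimes k}-D$ against $a_i^{\otimes k}$, where $|c_i|$ is maximal. We obtain $(1-\kappa)\|c\|_\infty\le1+\tau$, so $\|c\|_\infty\le4/3$. Testing against $u^{\otimes k}$ now gives

$$\tfrac34\le\tfrac43L\max_l|\langle a_l,u\rangle|^{k-2}.$$

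By (2.1), after a possible sign change of $u$, there is $j$ with $\alpha:=\langle a_j,u\rangle\ge1-1/(8L^2)$. Thus $|u-a_j|\le1/(2L)$.

Write $u=\alpha a_j+e$ with $e\perp a_j$. We may assume $e\neq0$. Let $c'$ be obtained from $c$ by subtracting $\alpha^k$ from the $j$-th entry. For every $i$, testing against $a_i^{\otimes k}$ yields

$$
\Bigl|\sum_lc'_l\langle a_l,a_i\rangle^k\Bigr|\le\tau+\bigl|\langle u,a_i\rangle^k-\langle\alpha a_j,a_i\rangle^k\bigr| .
$$

The last term vanishes for $i=j$. For $i\ne j$ it is at most $k\kappa|e|\le|e|/4$, by (2.5) and the mean value theorem. Choosing $i$ with $|c_i'|$ maximal, we get $\|c'\|_\infty\le2\tau+|e|$.

Finally we test against $u^{\otimes(k-1)}\otimes e/|e|$. The term $l=j$ of $D$ does not contribute, and (2.5) gives

$$|e|\le\tau+\kappa\|c'\|_\infty\le\tau+\frac{2\tau+|e|}{16}.$$

Hence $|e|\le6\tau/5$, and $|u-a_j|\le\sqrt2\,|e|\le2\tau$. ∎

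### 2.2 Isolation of a single expert

We next show that the derivatives (1.2) span $\mathcal A$ in a stable way. Ridge functions are classically separated by differentiating in suitable directions [3, 5]. We use averages over long translations, which are controlled by the following lemma.

**Lemma 2.2.** *For $F\in L^2(p)$ and $z\in\mathbb R^d$ we have $\mathbb E|F(x+z)|\le e^{\beta|z|^2/2}\|F\|_2$.*

*Proof.* Since $U(x)-2U(x-z)+U(x-2z)\le\beta|z|^2$, we have
$$\int \frac{p(x-z)^2}{p(x)}\,dx\le e^{\beta|z|^2}\int p(x-2z)\,dx=e^{\beta|z|^2}.$$
Now apply the Cauchy–Schwarz inequality to $\int|F(x)|\,p(x-z)\,dx$. ∎

**Theorem 2.3.** *Let $H_l(x)=g_l^{(k)}(\langle a_l,x\rangle)$. Then for all $\lambda\in\mathbb R^m$,*
$$\Bigl\|\sum_l\lambda_lH_l\Bigr\|_2\ge c\,\|\lambda\|_\infty .$$

*Proof.* Fix $j$ with $|\lambda_j|=\|\lambda\|_\infty$. We construct a linear functional $\Lambda$ and a constant $c_0>0$ such that

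$$
|\Lambda(F)|\le C\|F\|_2,\qquad|\Lambda(H_j)|\ge c_0,\qquad\sum_{l\ne j}|\Lambda(H_l)|\le c_0/2. \tag{2.6}
$$

The theorem follows by applying $\Lambda$ to $\sum_l\lambda_lH_l$.

*Step 1. A point where $g_j^{(k+3)}$ is large.* Take $|t_0|\le L$ with $|g_j'''(t_0)|\ge1/L$. Let $P$ be the Taylor polynomial of $g_j''$ at $t_0$ of degree $k$, and put $\ell_0=2Lk^2(L_2+1)$.

Suppose that $|g_j^{(k+3)}|\le\ell_0^{-k-1}$ on $[t_0-\ell_0,t_0+\ell_0]$. Then $|P|\le L_2+1$ on this interval. Markov's inequality for polynomials gives $|P'(t_0)|\le k^2(L_2+1)/\ell_0=1/(2L)$, a contradiction.

Hence $|g_j^{(k+3)}(t_1)|\ge c$ at some point with $|t_1|\le C$. As $g_j^{(k+4)}$ is bounded, there is a constant $h\in(0,1]$ such that $g_j^{(k+3)}$ has constant sign and modulus at least $c$ on $[t_1,t_1+4h]$.

*Step 2. The functional.* By (2.2) and the pigeonhole principle, there is an interval $I=[y_0,y_0+h]$ with $|y_0|\le C$ and $\mathbb P(\langle a_j,x\rangle\in I)\ge c$. Let $z$ be a random vector in $a_j^\perp$, independent of $x$, to be chosen in Step 3. Put

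$$
\Lambda(F)=\mathbb E\Bigl[\,\sum_{i=0}^3(-1)^{3-i}\binom3iF\bigl(x+z+(t_1-y_0+ih)a_j\bigr)\ \Big|\ \langle a_j,x\rangle\in I\Bigr].
$$

Then $\Lambda(H_j)$ is an average of third differences of $g_j^{(k)}$ with step $h$, based at points of $[t_1,t_1+h]$. By Step 1, $|\Lambda(H_j)|\ge c_0$, where $c_0$ does not depend on the law of $z$.

*Step 3. The other experts.* For $l\ne j$, the number $\Lambda(H_l)$ is an average of third differences of $g_l^{(k)}$ with step $h\langle a_l,a_j\rangle$. Therefore $|\Lambda(H_l)|\le L_{k+3}|\langle a_l,a_j\rangle|^3$. Put $\mu=c_0/(4LL_{k+3})$. By (A1), the indices with $|\langle a_l,a_j\rangle|\le\mu$ contribute at most $c_0/4$ to the sum in (2.6).

The set $J$ of the remaining indices $l\ne j$ has at most $L/\mu^2$ elements. For $l\in J$, let $v_l$ be the normalized projection of $a_l$ onto $a_j^\perp$. Then $\langle a_l,v_l\rangle\ge L^{-1/2}$. We choose $z=\sum_{l\in J}\xi_lv_l$, with independent $\xi_l$ uniform on $[-\ell,\ell]$.

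The function $g_l^{(k)}$ has a primitive bounded by $L_{k-1}$. Integrating first over $\xi_l$, we find
$$|\Lambda(H_l)|\le 8L_{k-1}\sqrt L/\ell,\qquad l\in J.$$
For a large enough constant $\ell$, the set $J$ also contributes at most $c_0/4$.

All translations in the definition of $\Lambda$ have length at most $C$, and the conditioning event has probability at least $c$. Lemma 2.2 thus gives the first inequality in (2.6). ∎

For a family $\mathbf S=(S_1,\dots,S_N)$ of tensors of order $k$ and for $\theta\in\mathbb R^N$, we write

$$
\mathbf S(\theta)=\frac1{\sqrt N}\sum_t\theta_tS_t,\qquad\|\mathbf S\|=\max_{|v|=1}\Bigl(\frac1N\sum_t\|S_t[v]\|_F^2\Bigr)^{1/2}.
$$

The latter is again the spectral norm of a matrix, and $\|\mathbf S(\theta)\|\le|\theta|\,\|\mathbf S\|$. Given samples $x_1,\dots,x_N$, we denote by $\mathbf T$ the family $T_t=\nabla^kU(x_t)$. Note that $\mathbf T(\theta)\in\mathcal A$ for all $\theta$.

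**Corollary 2.4.** *There is a constant $R$ with the following property. If $N\ge(d/\gamma)^C$, then with probability at least $1-\gamma$ there are vectors $\theta^1,\dots,\theta^m$ such that*

$$
|\theta^j|\le R,\qquad\mathbf T(\theta^j)=a_j^{\otimes k}. \tag{2.7}
$$

*Proof.* Let $M$ be the $N\times m$ matrix with entries $H_l(x_t)/\sqrt N$. The $H_l$ are bounded. By Chebyshev's inequality, with probability at least $1-\gamma$ every entry of $M^TM$ is within $c^2/(2m^2)$ of its mean, where $c$ is the constant of Theorem 2.3. Then $|M\lambda|\ge\|\lambda\|_\infty/R$ for all $\lambda$, with $R=\sqrt2/c$.

The functional $M\lambda\mapsto\lambda_j$ is therefore well defined and has norm at most $R$. Let $\theta^j$ represent it. Then $M^T\theta^j$ is the $j$-th coordinate vector, and (2.7) follows from (1.2). ∎

## 3 Estimation of derivatives from samples

### 3.1 Regularized score matching

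We use the Sobolev norm $\|F\|_{H^k}^2=\sum_{r=0}^k\mathbb E\|\nabla^rF\|_F^2$. For a unit vector $v$, the function $\partial_vU$ has mean zero. By (A3), the bound on the Hessian and (2.4), it satisfies $\|\partial_vU\|_{H^k}\le C$.

**Definition 3.1.** Let $B\ge1$ and $0<\rho\le1$. A *$(B,\rho)$-dictionary* is a known vector $\varphi$ of at most $B$ smooth functions with the following properties.

* Their partial derivatives have polynomial growth. Those of orders $0,\dots,k$ have $L^4(p)$ norm at most $B$ and can be evaluated in time polynomial in $dB$.
* For every unit vector $v$ there is $w$ with $|w|\le B$ and $\|\langle w,\varphi\rangle-\partial_vU\|_{H^k}\le\rho$.

The next algorithm is score matching [14] with a Sobolev penalty, followed by a symmetrization. The symbol $\hat{\mathbb E}$ denotes an empirical mean.

> **Algorithm 3.1.**
> * For $v\in\mathbb R^d$, let $f_v=\langle w_v,\varphi\rangle$ minimize, over all $F=\langle w,\varphi\rangle$, the quadratic
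> $$\hat{\mathbb E}\Bigl[F^2-2\partial_vF+\rho^2\sum_{r=0}^k\|\nabla^rF\|_F^2\Bigr]+\frac{\rho^2}{B^2}|w|^2 .$$
> The minimizer is linear in $v$, so it suffices to solve $d$ linear systems.
> * Draw new samples $x_1,\dots,x_N$, and define $\hat T_t$ by $\hat T_t[v]=\nabla^{k-1}f_v(x_t)$.
> * Return a family $\mathbf S$ of symmetric tensors which minimizes $\|\mathbf S-\hat{\mathbf T}\|$.

**Theorem 3.1.** *Given a $(B,\rho)$-dictionary, Algorithm 3.1 can be run with $(dB/(\rho\gamma))^C$ samples and operations so that, with probability at least $1-\gamma$, (2.7) holds and*
$$\|\mathbf S-\mathbf T\|\le C\rho^{2^{1-k}}.$$
*The constants do not depend on $B$ or $\rho$.*

*Proof. Step 1. The error in $L^2$.* Let $|v|=1$. By integration by parts, the mean of the objective equals, up to a term independent of $w$,

$$
J_v(w)=\|F-\partial_vU\|_2^2+\rho^2\|F\|_{H^k}^2+2\zeta|w|^2,\qquad\zeta=\frac{\rho^2}{2B^2}.
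$$

The objective is a quadratic in $(w,v)$ with $(dB)^C$ coefficients. Each is an empirical mean of a variable with variance at most $(dB)^C$. By Chebyshev's inequality, we may assume that the objective differs from its mean by at most $\zeta(|w|^2+1)$ for all $w$ and all unit $v$.

The vector $w$ of Definition 3.1 has $J_v(w)\le C\rho^2$ and $\zeta|w|^2\le\rho^2$. Comparing $w_v$ with it, we obtain $J_v(w_v)-\zeta|w_v|^2\le C\rho^2$. This means that

$$
\|f_v-\partial_vU\|_2\le C\rho,\qquad\|f_v\|_{H^k}\le C,\qquad|w_v|\le CB. \tag{3.1}
$$

*Step 2. Interpolation.* Let $\mathcal LF=\Delta F-\langle\nabla U,\nabla F\rangle$. Integration by parts gives the standard identities [1]

$$
\mathbb E|\nabla F|^2=-\mathbb E[F\,\mathcal LF],\qquad\mathbb E(\mathcal LF)^2=\mathbb E\|\nabla^2F\|_F^2+\mathbb E\langle\nabla F,\nabla^2U\,\nabla F\rangle .
$$

Put $n_r^2=\mathbb E\|\nabla^r(f_v-\partial_vU)\|_F^2$. We apply the identities to each partial derivative of order $r-1$ of $f_v-\partial_vU$, sum, and use the Cauchy–Schwarz inequality. This yields

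$$
n_r^2\le n_{r-1}\bigl(n_{r+1}^2+\beta n_r^2\bigr)^{1/2},\qquad1\le r\le k-1 .
$$

By (3.1) we have $n_0\le C\rho$ and $n_1,\dots,n_k\le C$. Hence $n_r\le C\sqrt{n_{r-1}}$, and $n_{k-1}\le C\rho^{2^{1-k}}$.

*Step 3. The new samples.* The quadratic form $v\mapsto\|(\hat T_t-T_t)[v]\|_F^2$ has mean $n_{k-1}^2$. By (3.1), its coefficients have variance at most $(dB)^C$. Chebyshev's inequality gives $\|\hat{\mathbf T}-\mathbf T\|\le C\rho^{2^{1-k}}$ with the required probability.

Since $\mathbf T$ consists of symmetric tensors, $\|\mathbf S-\mathbf T\|\le2\|\hat{\mathbf T}-\mathbf T\|$. Property (2.7) follows from Corollary 2.4. ∎

### 3.2 Two dictionaries

We have $\partial_vU=\partial_vq+\sum_j\langle a_j,v\rangle g_j'(\langle a_j,x\rangle)$, and we approximate the terms of this sum separately. The following lemma shows that the $m$ errors do not accumulate.

**Lemma 3.2.** *Let $|b_j|\le2$ and $\|\sum_jb_j\otimes b_j\|\le L$. Let $\psi_j:\mathbb R^2\to\mathbb R$ be smooth. Suppose that all their partial derivatives of orders $1,\dots,k$, evaluated at $(\langle b_j,x\rangle,\langle a_j,x\rangle)$, have $L^2(p)$ norm at most $\rho$. Then for $|v|=1$ the function*
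$$\Psi_v(x)=\sum_j\langle a_j,v\rangle\,\psi_j(\langle b_j,x\rangle,\langle a_j,x\rangle)$$
*satisfies $\|\Psi_v-\mathbb E\Psi_v\|_{H^k}\le C\rho$.*

*Proof.* For $1\le r\le k$, the tensor $\nabla^r\Psi_v$ is a sum of $2^r$ expressions
$$\sum_j\langle a_j,v\rangle\,(\partial^\alpha\psi_j)\;z_j^1\otimes\dots\otimes z_j^r ,$$
where each family $(z_j^i)_j$ is either $(a_j)_j$ or $(b_j)_j$. By (2.3), applied to the first factor, each expression has mean squared Frobenius norm at most $4^kL\rho^2\sum_j\langle a_j,v\rangle^2\le C\rho^2$. The term of order zero is bounded by the Poincaré inequality. ∎

**Proposition 3.3.** *For every $\rho\in(0,1]$ there are constants $n(\rho)$ and $C(\rho)$, independent of $d$, such that the monomials of degree at most $n(\rho)$ form a $(d^{C(\rho)},\rho)$-dictionary.*

*Proof.* By (2.2), there is a constant $c_1\in(0,1]$ with $\|e^{c_1|\langle v,x\rangle|}\|_2\le C$ for all unit $v$. Consider the functions on $\mathbb R$ which are bounded by $L_{k+1}$ and are $L_{k+2}$-Lipschitz. By the Arzelà–Ascoli theorem, they form a compact set for the norm $\sup_te^{-c_1|t|}|f(t)|$. By Theorem 7.2, for every $\rho'>0$ this set has a finite $\rho'$-net of polynomials.

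We approximate $g_j^{(k+1)}$ by an element of this net and integrate $k$ times from $0$, matching the initial values of $g_j'$. This gives a polynomial $P_j$ with

$$|(g_j'-P_j)^{(r)}(t)|\le c_1^{-k}\rho'e^{c_1|t|},\qquad0\le r\le k.$$

Its degree and coefficients are bounded in terms of $\rho'$ and our constants.

Apply Lemma 3.2 with $b_j=a_j$ and $\psi_j(y,t)=g_j'(t)-P_j(t)$, and take $\rho'=c\rho$. The polynomial $F_v=\partial_vU-\Psi_v+\mathbb E\Psi_v$ is then within $\rho$ of $\partial_vU$ in $H^k$. Its non-constant coefficients are at most $d^{C(\rho)}$. The same holds for the constant one, because $\mathbb EF_v=0$. The moment bounds of Definition 3.1 follow from (2.2). ∎

This proposition is useful only for constant $\rho$. To go further, we adapt the dictionary to approximate weights. Fix a smooth function $\chi$, supported in $[-1,1]$, with $\sum_{i\in\mathbb Z}\chi(t-i)=1$ for all $t$. Put $s=2^k+k-1$.

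**Proposition 3.4.** *Let $0<\delta\le c$. Suppose that $|b_j-a_j|\le2\delta$ for all $j$ and that $\|\sum_jb_j\otimes b_j\|\le L$. Then the functions*

$$
x^\alpha\quad\text{and}\quad x^\alpha\,\chi\bigl(\langle b_j,x\rangle/\delta-i\bigr),\qquad|\alpha|\le s,\quad j\le m,\quad i\in\mathbb Z,\ |i|\le\delta^{-2},
$$

*form a $((d/\delta)^C,\,C\delta^{2^k})$-dictionary.*

*Proof.* Let $Q_{ji}$ be the Taylor polynomial of $g_j'$ at $i\delta$ of degree $s$, and put

$$
\psi_j(y,t)=g_j'(t)-\sum_{|i|\le\delta^{-2}}\chi(y/\delta-i)\,Q_{ji}(t).
$$

Although $a_j$ is unknown, $Q_{ji}(\langle a_j,x\rangle)$ is a polynomial in $x$ of degree at most $s$. Therefore $F_v=\partial_vU-\Psi_v+\mathbb E\Psi_v$ lies in the span of the listed functions. As in the previous proof, its coefficients are at most $(d/\delta)^C$.

It remains to verify the hypothesis of Lemma 3.2. Let $r+r'\le k$. For $|y|<1/(2\delta)$ the cutoff functions sum to one, so
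$$\psi_j(y,t)=\sum_i\chi(y/\delta-i)\,(g_j'-Q_{ji})(t).$$
Only indices with $|y-i\delta|\le\delta$ contribute, and Taylor's theorem gives

$$
|\partial_y^r\partial_t^{r'}\psi_j(y,t)|\le C\delta^{-r}\bigl(|t-y|+\delta\bigr)^{s+1-r'}.
$$

We substitute $y=\langle b_j,x\rangle$ and $t=\langle a_j,x\rangle$. Then $t-y=\langle a_j-b_j,x\rangle$, and by (2.2) the right-hand side has $L^2(p)$ norm at most $C\delta^{s+1-k}=C\delta^{2^k}$.

For arbitrary $y$, the same derivative is at most $C\delta^{-k}(1+|y|+|t|)^s$. The event $|\langle b_j,x\rangle|\ge1/(2\delta)$ has probability at most $Ce^{-c/\delta}$. By the Cauchy–Schwarz inequality, it also contributes at most $C\delta^{2^k}$.

Lemma 3.2 gives the claimed accuracy. The number of functions and their moments are at most $(d/\delta)^C$, by $m\le Ld$ and (2.2). ∎

**Remark 3.** The frame bound on the $b_j$ matters in this argument. It does not follow from $|b_j-a_j|\le2\delta$, because errors pointing in a common direction have operator norm of order $\delta\sqrt m$. Algorithm 4.2 enforces the bound by a convex program. For this it needs exactly one candidate per expert, which is why spurious candidates must be removed first.

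## 4 Identification of the weights

### 4.1 Coarse identification

Fix a constant $0<\delta_0\le1/(4L)$. By (A1), any two of the $2m$ vectors $\pm a_j$ are at distance at least $\sqrt{2/L}>4\delta_0$. We put

$$
\nu=\frac{\delta_0}{4k+4},\qquad\eta=\frac{\nu}{R+1},\qquad\sigma=1+LL_k .
$$

> **Algorithm 4.1.**
> * Run Algorithm 3.1 with the dictionary of Proposition 3.3, for a constant $\rho$ so small that $\|\mathbf S-\mathbf T\|\le\eta$.
> * Repeat $\lceil 2(4d)^{\sigma^2R^2/\eta^2}\log(2Ld/\gamma)\rceil$ times: draw tensors $G=(G_1,\dots,G_N)$ of order $k-2$ with independent standard Gaussian entries, contract $G_t$ with the last $k-2$ indices of $S_t$, and record a top unit eigenvector of
> $$Z(G)=\frac1{\sqrt N}\sum_tS_t[\,\cdot\,,\cdot\,,G_t].$$
> * Accept a recorded vector $u$ if $\min_{|\theta|\le R}\|u^{\otimes k}-\mathbf S(\theta)\|\le(2k+1)\nu$.
> * Return a maximal set of accepted vectors in which any two satisfy $\min_\pm|u\pm u'|>2\delta_0$.

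**Theorem 4.1.** *Algorithm 4.1 uses $(d/\gamma)^{C(\delta_0)}$ samples and operations. With probability at least $1-\gamma$ it returns exactly $m$ vectors, and up to order and signs they satisfy $|u_j-a_j|\le\delta_0$.*

*Proof.* We work on the event of Theorem 3.1, taken with failure probability $\gamma/2$.

*Step 1. Every weight is recorded.* The matrix $Z(G)$ is symmetric and linear in $G$. By (2.4),
$$\|\mathbb E_GZ(G)^2\|=\|\mathbf S\|^2\le\sigma^2 .$$
Put $\lambda=\sigma\sqrt{2\log(4d)}/\eta$. By Theorem 7.3, the set $\mathcal E=\{G:\|Z(G)\|\le\lambda\eta\}$ has Gaussian measure at least $1/2$.

Fix $j$ and put $G^*_t=\lambda\theta^j_t\,a_j^{\otimes(k-2)}$. Then $|G^*|\le\lambda R$, and (2.7) gives $\|Z(G^*)/\lambda-a_j\otimes a_j\|\le R\eta$. Hence

$$
\|Z(G)/\lambda-a_j\otimes a_j\|\le\nu\qquad\text{for all }G\in G^*+\mathcal E. \tag{4.1}
$$

Since $\mathcal E=-\mathcal E$, we have

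$$
\mathbb P(G\in G^*+\mathcal E)=e^{-|G^*|^2/2}\,\mathbb E_G\bigl[\mathbf 1_{\mathcal E}\cosh\langle G^*,G\rangle\bigr]\ge\tfrac12(4d)^{-\sigma^2R^2/\eta^2}.
$$

As $m\le Ld$, with probability at least $1-\gamma/2$ the inequality (4.1) occurs for every $j$ in some repetition.

In such a repetition the top eigenvalue of $Z(G)/\lambda$ is at least $1-\nu$. Projecting the eigenvalue equation onto $a_j^\perp$ shows that the component of $u$ in $a_j^\perp$ has length at most $\nu/(1-\nu)$. Thus $u$ is within $2\nu$ of $\pm a_j$.

*Step 2. The test.* Such a vector $u$ is accepted, because
$$\|u^{\otimes k}-\mathbf S(\theta^j)\|\le2k\nu+R\eta\le(2k+1)\nu .$$
Conversely, an accepted vector satisfies $\|u^{\otimes k}-\mathbf T(\theta)\|\le(2k+2)\nu=\delta_0/2$ for some $\theta$. By Theorem 2.1 it is within $\delta_0$ of some $\pm a_j$.

Up to sign, accepted vectors belonging to the same $j$ are within $2\delta_0$ of each other, and those belonging to different $j$ are more than $2\delta_0$ apart. The last step therefore keeps exactly one vector for each $j$. ∎

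Replacing $(a_j,g_j(t))$ by $(-a_j,g_j(-t))$ changes neither $p$ nor the assumptions. From now on we may thus assume that $|u_j-a_j|\le\delta_0$ for all $j$.

### 4.2 Refinement

For a unit vector $u$, we denote the linearization of $e\mapsto(u+e)^{\otimes k}$ by

$$
Y_u(e)=u^{\otimes k}+\sum_{i=1}^ku^{\otimes(i-1)}\otimes e\otimes u^{\otimes(k-i)}.
$$

For $|e|\le1$ it satisfies

$$
\|(u+e)^{\otimes k}-Y_u(e)\|\le2^k|e|^2. \tag{4.2}
$$

> **Algorithm 4.2.** The input is a number $\delta$ and unit vectors $u_1,\dots,u_m$.
> * Find $b_1,\dots,b_m$ which minimize $\max_j|b_j-u_j|$ subject to $\|\sum_jb_j\otimes b_j\|\le L$.
> * Run Algorithm 3.1 on new samples, with the dictionary of Proposition 3.4.
> * For each $j$, minimize $\|Y_{u_j}(e)-\mathbf S(\theta)\|$ over $|e|\le\delta$ and $|\theta|\le R$, and return $u_j'=(u_j+e)/|u_j+e|$.

Both minimizations are convex and can be written as semidefinite programs.

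**Theorem 4.2.** *There is a constant $\delta_0\in(0,1/(4L)]$ with the following property. If $\max_j|u_j-a_j|\le\delta\le\delta_0$, then Algorithm 4.2 uses $(d/(\delta\gamma))^C$ samples and operations, and with probability at least $1-\gamma$*
$$\max_j|u'_j-a_j|\le C\delta^2\le\delta/2 .$$

*Proof.* The true weights are feasible for the first program. Hence $|b_j-u_j|\le\delta$ and $|b_j-a_j|\le2\delta$. By Proposition 3.4 and Theorem 3.1, with probability at least $1-\gamma$ we have (2.7) and

$$\|\mathbf S-\mathbf T\|\le C\bigl(\delta^{2^k}\bigr)^{2^{1-k}}=C\delta^2 .$$

The pair $(a_j-u_j,\theta^j)$ is feasible for the last program. By (4.2) and (2.7), its value is at most $C\delta^2$. Using (4.2) once more, we see that a minimizer $(e,\theta)$ satisfies

$$\|(u_j+e)^{\otimes k}-\mathbf T(\theta)\|\le C\delta^2 .$$

We divide by $|u_j+e|^k\ge2^{-k}$ and apply Theorem 2.1. For small $\delta_0$, it follows that $u_j'$ is within $C\delta^2\le\delta/2$ of one of the vectors $\pm a_l$. On the other hand, $|u_j'-a_j|\le3\delta$. Since the vectors $\pm a_l$ are more than $4\delta_0$ apart, the vector in question is $a_j$. ∎

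## 5 Recovering the density

Score matching controls the energy only where the data lie, and a fitted energy could place most of its mass elsewhere. We prevent this by restricting it to a set on which $L^2$ bounds imply uniform bounds.

Let $0<\delta\le1/2$, and suppose that $|u_j-a_j|\le\delta^3$ for all $j$. Let $\varphi$ consist of the monomials of degree at most two and the functions

$$
\langle u_j,x\rangle^r\,\chi\bigl(\langle u_j,x\rangle/\delta-i\bigr),\qquad0\le r\le3,\quad j\le m,\quad|i|\le\delta^{-2}.
$$

Their number is $M\le Cd^2\delta^{-2}$. Every function in their span has the form required in Theorem 1.1(ii). The parameters $B$ and $B'$ below are powers of $d/\delta$, specified in the proof.

> **Algorithm 5.1.**
> * Let $\hat U$ minimize $\hat{\mathbb E}[|\nabla F|^2-2\Delta F]+(\delta^3/B)^2|w|^2$ over $F=\langle w,\varphi\rangle$.
> * Put $\Gamma=\hat{\mathbb E}[\varphi\varphi^T]+\zeta I$, where $\zeta=(\delta^3/B')^2$.
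> * Put $\Omega=\{x:\ |x|<1/(2\delta),\ \varphi(x)^T\Gamma^{-1}\varphi(x)\le M/\delta\}$.

**Theorem 5.1.** *Let $\delta\le c/d^3$. With $(d/(\delta\gamma))^C$ samples and operations, and with probability at least $1-\gamma$, we have $\|\nabla\hat U-\nabla U\|_2\le Cd^2\delta^3$, and the density proportional to $e^{-\hat U}\mathbf 1_\Omega$ is within $Cd^3\delta$ of $p$ in total variation.*

*Proof.* Let $P_{ji}$ be the cubic Taylor polynomial of $g_j$ at $i\delta$, and put

$$
\tilde g_j(y)=\sum_{|i|\le\delta^{-2}}\chi(y/\delta-i)P_{ji}(y),\qquad F^*(x)=q(x)-q(0)+\sum_j\tilde g_j(\langle u_j,x\rangle).
$$

From $\mathbb E\nabla U=0$ we get $|\nabla q(0)|\le Cd$. Hence $F^*$ has a coefficient vector of norm at most $B=(d/\delta)^C$.

For $|y|<1/(2\delta)$ we have $|\tilde g_j-g_j|\le C\delta^4$ and $|\tilde g_j'-g_j'|\le C\delta^3$. Together with $|g_j'(t)|\le L_2|t|$, this gives

$$
|F^*(x)-U(x)+q(0)|\le Cm(\delta^4+\delta^3|x|^2)\le Cd\delta\qquad\text{for }|x|<1/(2\delta). \tag{5.1}
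$$

The $j$-th term of $\nabla F^*-\nabla U$ has length at most $C\delta^3(1+|x|)$ when $|\langle u_j,x\rangle|<1/(2\delta)$. On the complementary event, which has probability at most $Ce^{-c/\delta}$, its length is at most $C\delta^{-1}(1+|x|)^2$. Summing over $j$, we obtain $\|\nabla F^*-\nabla U\|_2\le Cd^2\delta^3$.

The mean of $|\nabla F|^2-2\Delta F$ equals $\|\nabla F-\nabla U\|_2^2$ up to a constant. We compare $\hat U$ with $F^*$ as in Step 1 of the proof of Theorem 3.1. This shows that $\|\nabla\hat U-\nabla U\|_2\le Cd^2\delta^3$, and that the coefficient vector of $\hat U$ has norm at most $Cd^2B$.

Now consider $D=\hat U-F^*-\mathbb E(\hat U-F^*)$. It has the form $\langle w,\varphi\rangle$ with $|w|\le B'=(d/\delta)^C$. By (A3), $\|D\|_2\le Cd^2\delta^3$. By Chebyshev's inequality, we may assume that

$$\mathbb E[\varphi\varphi^T]\preceq\Gamma\preceq\mathbb E[\varphi\varphi^T]+2\zeta I .$$

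The lower bound gives $\mathbb E[\varphi^T\Gamma^{-1}\varphi]\le M$, and so $\mathbb P(x\notin\Omega)\le\delta+Cd\delta^2$. The upper bound gives, for $x\in\Omega$,

$$
D(x)^2\le(w^T\Gamma w)\,\varphi(x)^T\Gamma^{-1}\varphi(x)\le Cd^4\delta^6\,M/\delta\le Cd^6\delta^3 .
$$

In view of (5.1), $\hat U-U$ is within $Cd^3\delta$ of a constant on $\Omega$. The normalized restrictions of $e^{-\hat U}$ and $e^{-U}$ to $\Omega$ are therefore within $Cd^3\delta$ of each other in total variation. The second of them is within $\mathbb P(x\notin\Omega)$ of $p$. ∎

*Proof of Theorem 1.1.* Let $\delta_0$ be the constant of Theorem 4.2, and put $\delta=c\varepsilon/d^3$. We run Algorithm 4.1 with accuracy $\delta_0$. We then apply Algorithm 4.2 with the parameters $\delta_0,\delta_0/2,\delta_0/4,\dots$ until the error is at most $\delta^3$. We finish with Algorithm 5.1.

There are at most $C\log(d/\varepsilon)$ stages. Each uses new samples and is allowed the failure probability $\gamma=c\varepsilon/\log(d/\varepsilon)$. The claims follow from Theorems 4.1, 4.2 and 5.1. ∎

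## 6 Dependence of the exponent on the regularity

A statistical query algorithm accesses $p$ only through expectations of functions with values in $[-1,1]$, each known up to a given tolerance. Estimating such an expectation with tolerance $\tau$ takes about $\tau^{-2}$ samples. The following consequence of a theorem of Diakonikolas, Kane and Stewart shows that, in this model, the exponent of $d$ cannot be bounded independently of the constants in (A1)–(A3).

**Proposition 6.1.** *For every integer $K\ge1$ there are constants $L$, $(L_r)$ and $\varepsilon>0$ with the following property. For large $d$, every statistical query algorithm which learns all densities satisfying (A1)–(A3) up to $\varepsilon$ in total variation needs either $2^{\Omega(d^{1/8})}$ queries or tolerance $O_K(d^{-(K+1)/8})$.*

*Proof.* Let $\phi$ be the standard Gaussian density on $\mathbb R$, and let $\omega\ne0$ be smooth and supported in $[-1,1]$. For small $\xi>0$, the function $A=\phi+\xi\omega^{(K+1)}$ is a positive density with the same first $K$ moments as $\phi$.

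The function $g=-\log(A/\phi)$ is smooth, compactly supported and nonzero, so $g'''\not\equiv0$. For small $\xi$ we also have $|g''|\le1/2$. Thus the densities
$$p_a(x)\propto\exp\bigl(-|x|^2/2-g(\langle a,x\rangle)\bigr),\qquad|a|=1,$$
are centered and strongly log-concave. They satisfy (A1)–(A3) with $m=1$ and with constants depending only on $K$.

The total variation distance between $p_a$ and $p_{a'}$ is a continuous function of $\langle a,a'\rangle$ which does not depend on $d$. It is positive for $a'\ne\pm a$, and hence bounded below for $|\langle a,a'\rangle|\le1/8$. The claim now follows from Theorem 7.4. ∎

## 7 Appendix

We collect the known results used above.

**Theorem 7.1 (Concentration under a Poincaré inequality, [1, Section 4.4]).** *If a probability measure satisfies the Poincaré inequality with constant $L$, then every $1$-Lipschitz function $F$ satisfies $\mathbb P(|F-\mathbb EF|>t)\le Ce^{-ct}$, where $C,c>0$ depend only on $L$.*

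**Theorem 7.2 (Weighted polynomial approximation, see [24]).** *Let $c_1>0$, and let $f:\mathbb R\to\mathbb R$ be continuous with $e^{-c_1|t|}f(t)\to0$ as $|t|\to\infty$. Then $f$ is a limit of polynomials in the norm $\sup_te^{-c_1|t|}|f(t)|$.*

**Theorem 7.3 (Matrix Gaussian series, [25]).** *Let $Z=\sum_i\xi_iM_i$, where the $M_i$ are fixed symmetric $d\times d$ matrices and the $\xi_i$ are independent standard Gaussian variables. If $\|\mathbb EZ^2\|\le\sigma^2$, then $\mathbb P(\|Z\|\ge t)\le2d\,e^{-t^2/(2\sigma^2)}$.*

**Theorem 7.4 (Hidden direction lower bound, [6, Proposition 3.3 with $c=1/4$]).** *Let $A$ be a distribution on $\mathbb R$ which shares its first $K$ moments with $N(0,1)$ and has finite $\chi^2$-divergence from it. Let $p_a$ be the law on $\mathbb R^d$ which is $A$ along the unit vector $a$ and an independent standard Gaussian on $a^\perp$. Suppose that $p_a$ and $p_{a'}$ are more than $2\varepsilon$ apart in total variation whenever $|\langle a,a'\rangle|\le1/8$. Then, for large $d$, learning $p_a$ up to $\varepsilon$ in total variation requires either $2^{\Omega(d^{1/8})}$ statistical queries or tolerance $O_{K,A}(d^{-(K+1)/8})$.*
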